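# The Trade-off Between Bits and Measurements for the Fourier Phase of Random Images

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generic image is determined, up to scale, by the phase of its Fourier transform. We determine how accurately that phase must be known. Our model is a centered real Gaussian image with $N=(2n+1)^d$ pixels, in a fixed dimension $d\ge2$, whose covariance is bounded above and below. It is measured by a discrete Fourier transform of side at least $4n+1$. With high probability, the smallest nonzero singular value of the phase equations is $n^{-1/2+o(1)}$, and zero-phase filters account for all of this instability up to a factor $n^{o(1)}$. Suppose that each of the $M$ phases is quantized to $B$ bits after a known random offset, with $M2^B$ polynomial in $n$. Then the images sharing the resulting code fill a cell of angular radius of order $\min\{1,\,n^{1/2+o(1)}N/(M2^B)\}$. At constant oversampling no offsets are needed, and the cell begins to shrink at $(\frac12+o(1))\log_2 n$ bits per phase.

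**Keywords:** Fourier phase, quantized phase measurements, consistent reconstruction, conditioning

## 1. INTRODUCTION

The phase of the Fourier transform carries most of the recognizable content of an image, and it generically determines the image up to scale [2–4]. This is an algebraic statement, and it assumes that the phase is known exactly.

Boufounos [1] gave a quantitative counterpart for complex Gaussian projections, whose quantized phases preserve the angles between signals. He conjectured that subsampled Fourier measurements would also work. He also asked how the number of measurements $M$ trades against the number of bits per measurement $B$, and he left the reconstruction version of that question open.

In this paper we settle the reconstruction trade-off in the classical setting, the oversampled Fourier transform with no masks. We consider Gaussian images with $N=(2n+1)^d$ pixels, $d\ge2$, and well-conditioned covariance. With high probability the following hold.

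* An image that nearly satisfies the phase equations of $\mathbf x$ is nearly a zero-phase filtered copy of $\mathbf x$, with a loss of only $n^{o(1)}$ (Theorem 3.5).
* The smallest nonzero singular value of those equations is $n^{-1/2+o(1)}$. The same holds for the linearization of Fourier phase retrieval from magnitudes (Theorem 3.6).
* If the quantizer has random offsets and $M2^B$ is polynomial in $n$, the worst angular error of a consistent reconstruction is of order
$$\min\Big\{1,\ n^{1/2+o(1)}\frac{N}{M2^B}\Big\}.$$
The lower bound needs no offsets, and neither does the upper bound when $M=O(N)$ (Theorem 4.1).

The main difficulty is the zeros of the transform. Its values at $\zeta$ and $-\zeta$ vanish simultaneously at many complex frequencies, which obstructs a quantitative version of the classical factorization argument. However, these common zeros have real codimension four, so we can enclose them in three-dimensional spheres and divide there.

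Section 2 gives background and fixes the model. Section 3 treats unquantized phase and Section 4 treats quantized phase. Section 5 discusses the results and their limits.

## 2. BACKGROUND

### 2.1 Reconstruction from Fourier Phase

Fix $d\ge2$, and let $\Lambda=\{-n,\dots,n\}^d$ and $N=|\Lambda|$. An image is a vector $\mathbf u\in\mathbb R^\Lambda$, extended by zero, with transform $\hat u(\omega)=\sum_ju_je^{-ij\cdot\omega}$. Throughout,
$$\mathbf x\sim\mathcal N(0,\Sigma),\qquad I\preceq\Sigma\preceq C_0I. \tag{1}$$
This includes white noise and stationary textures whose spectral density is bounded above and below.

We measure $y_m=\angle\hat x(\omega_m)$ at the $M=L^d$ frequencies of a discrete Fourier transform of side $L\ge4n+1$. Every image with these phases solves $\mathbf{Hu}=0$, where
$$(\mathbf{Hu})_m=M^{-1/2}\operatorname{Im}\big(e^{-iy_m}\hat u(\omega_m)\big),\qquad \|\mathbf H\|\le1. \tag{2}$$

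Generic uniqueness is due to Hayes, Lim and Oppenheim [2] and, in several dimensions, to Hayes [4]. Chen and Ng [7] give criteria for general matrices. Espy and Lim [5] studied noise sensitivity experimentally. Curtis, Oppenheim and Lim [6] proved uniqueness from one bit of phase known at all frequencies. For the magnitude problem, Barnett et al. [8] traced ill-conditioning to differences of translates of the image, and our near-null vectors are of that kind. To our knowledge, neither the order of the smallest nonzero singular value of (2) nor the size of the quantization cell was known.

### 2.2 Random and Quantized Phase Measurements

Following [1], we use the normalized angle
$$d_\angle(\mathbf x,\mathbf u)=\frac1\pi\arccos\frac{\langle\mathbf x,\mathbf u\rangle}{\|\mathbf x\|_2\|\mathbf u\|_2}.$$
For complex Gaussian matrices with sufficiently many rows, small phase errors of size $\tau$ cause a reconstruction error $O(\tau)$, whatever the dimension [9, 10]. For one-bit Gaussian measurements, consistent reconstruction has error $N/M$ up to logarithms [11]. The same gain from oversampling holds for random frames with uniform noise [12]. These proofs use independent rows, which the Fourier matrix lacks.

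Below, $\epsilon>0$ is small and fixed, and $n$ is large. Constants $c,C$ may depend on $d,C_0,\epsilon$ and other fixed parameters, but not on $n,L,B$. "With high probability" means with probability tending to one as $n\to\infty$.

## 3. CONTINUOUS FOURIER PHASE

### 3.1 The Transform at Complex Frequencies

Set
$$\ell=\log n,\qquad D=\lfloor n/\ell^8\rfloor,\qquad Y=\ell^{10},\qquad \delta=n^{-\epsilon}.$$
We rescale transforms as $\tilde a(\zeta)=N^{-1/2}\hat a(\zeta/n)$, for $\zeta\in\mathbb C^d/(2\pi n\mathbb Z)^d$, and measure distances in this quotient. Let $\mathbb T$ be the real torus and $\mathcal F\subset\mathbb T$ the $2^d$ points with $\zeta=-\zeta$. The norms $\|\cdot\|$ and $\|\cdot\|_\infty$ of a function refer to $L^2$ and $L^\infty$ of the uniform probability measure on $\mathbb T$.

Let $\mathcal P_s$ be the span of $e^{-ij\cdot\zeta/n}$, $\|j\|_\infty\le s$, and let $E(\zeta)=\exp\|\operatorname{Im}\zeta\|_1$. For $F\in\mathcal P_{sn}$ with $s\in\{1,2\}$, the maximum principle and Parseval's identity give
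$$|F(\zeta)|\le E(\zeta)^s\|F\|_\infty,\qquad \|F(\cdot+iy)\|\le E(iy)^s\|F\|.$$
For the constant $K$ chosen in Lemma 3.2, define $F^\#(\zeta)=\sup_{|\xi-\zeta|\le4K}|F(\xi)|/E(\xi)^s$. Bounding $|F(\xi)|^2$ by its average over a unit ball gives
$$\|F^\#(\cdot+iy)\|\le C\|F\|\qquad\text{for all }y\in\mathbb R^d. \tag{3}$$

Bernstein's inequality reduces the supremum of an element of $\mathcal P_n$, within a factor two, to a maximum over $Cn^d$ points. Hence, for each $S\subset\Lambda$,
$$\mathbb E\sup_{\omega\in\mathbb R^d}\Big|\sum_{j\in S}x_je^{-ij\cdot\omega}\Big|^4\le C(|S|\ell)^2. \tag{4}$$
Write $X=\tilde x$ and $g(\zeta)=(X(\zeta),X(-\zeta))$. By (4) and Cauchy's estimate, with high probability
$$\|X\|_\infty\le\ell,\qquad |g|+|\nabla g|\le C\ell E\quad\text{everywhere}. \tag{5}$$

We also need anti-concentration. Since $\mathbf x$ is real, $\overline{X(\xi)}=X(-\bar\xi)$.

**Lemma 3.1.** *Fix $k$, and let $\xi_1,\dots,\xi_k$ satisfy $\|\operatorname{Im}\xi_i\|_\infty\le2Y$. Let $\Delta$ be the product of $\min\{1,\text{distance}\}$ over all pairs among the $2k$ points $\xi_i,-\bar\xi_i$. If $\Delta>0$, then $(X(\xi_i)/E(\xi_i))_{i\le k}$ has a density on $\mathbb C^k$ bounded by $\ell^C/\Delta$.*

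*Proof.* By (1), it suffices to bound the covariance determinant from below when $\Sigma=I$. List the points as $\eta_1,\dots,\eta_{2k}$. Up to a constant, the determinant is the Gram determinant of the functionals $a\mapsto\tilde a(\eta_p)/E(\eta_p)$ on $\mathbb C^\Lambda$. This equals $\prod_p\sigma_p^2$, where $\sigma_p$ is the norm of the $p$th functional on the common kernel of the earlier ones.

On sequences supported in the smaller box $\|j\|_\infty\le n-2k\lfloor n/Y\rfloor$, the $p$th functional has norm at least $cY^{-d/2}$. To see this, keep only the indices within $n/Y$ of the corner where $j\cdot\operatorname{Im}\eta_p$ is largest. Take a unit sequence attaining this norm.

For each $q<p$, let $v$ be the largest coordinate of $\eta_p-\eta_q$, say the $l$th, reduced so that $|\operatorname{Re}v|\le\pi n$. Multiply the transform of our sequence by
$$1-e^{-it(\zeta-\eta_q)_l/n},\qquad t=\min\{\lfloor n/Y\rfloor,\lceil n/|v|\rceil\}.$$
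This factor has bounded coefficients and vanishes at $\eta_q$. Since $c\min\{1,|v|\}/Y\le|tv/n|\le5$, its modulus at $\eta_p$ is at least $c\min\{1,|v|\}/Y$. The final product lies in $\mathcal P_n$. Therefore $\sigma_p\ge\ell^{-C}\prod_{q<p}\min\{1,|\eta_p-\eta_q|\}$, which proves the lemma. ∎

### 3.2 Spheres Avoiding the Common Zeros

Let $S(\zeta,\rho)=\{\zeta+(z,0):z\in\mathbb C^2,\ |z|=\rho\}$, a sphere of real dimension three in the first two coordinates. Call it *good* if $|g|\ge\delta E(\zeta)$ on it.

**Lemma 3.2.** *There is a constant $K$ such that, with high probability, every $\zeta$ with $\|\operatorname{Im}\zeta\|_\infty\le Y+1$ is the center of a good sphere with radius in $[2,K+1]$, and of another with radius in $[K+4,2K+3]$.*

*Proof.* Let $k=\lceil4d+2+d/\epsilon\rceil$ and $K=4k+1$. Fix $\zeta$ and one of the two ranges. Suppose that (5) holds and that each of the $K$ spheres of integer radius in that range contains a point with $|g|\le2\delta E(\zeta)$. These $K$ points are at distance at least one from each other.

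At most one of them is at distance less than $1/2$ from $\mathcal F$, and we discard it. Call $\{\pm\xi,\pm\bar\xi\}$ the orbit of $\xi$. Each orbit is at distance less than $1/2$ from the orbits of at most three of the other points. We can therefore select $k$ points whose orbits are at mutual distance at least $1/2$. By (5), each lies in a cap of its sphere, of radius $\delta/\ell$, on which $|g|\le C\delta E(\zeta)$.

Put $b(\xi)=\min\{1,|\operatorname{Im}\xi|,\operatorname{dist}(\operatorname{Re}\xi,\mathcal F)\}$. The projection of the uniform measure of a three-sphere to a real two-plane has bounded density. Thus, on each sphere, $\{b\le s\}$ has area at most $Cs^2$. It follows that $b\ge\delta^2$ on at least half of each cap, and that $\int_{b\ge\delta^2}b^{-2}\le C\ell$.

For each of the boundedly many choices of $k$ spheres, let $\mathcal A$ be the deterministic set of tuples $(\xi_1,\dots,\xi_k)$ on them such that the orbits are $1/4$-separated, $\operatorname{dist}(\xi_i,\mathcal F)\ge1/4$ and $b(\xi_i)\ge\delta^2$. We have shown that, for some choice, the tuples in $\mathcal A$ with all $|g(\xi_i)|\le C\delta E(\zeta)$ have measure at least $c(\delta/\ell)^{3k}$.

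The six distances within the orbit of $\xi$ are $2|\operatorname{Im}\xi|$, $2\operatorname{dist}(\operatorname{Re}\xi,\mathcal F)$ and $2\operatorname{dist}(\xi,\mathcal F)$, each occurring twice. On $\mathcal A$, at most one of these three numbers is small. Lemma 3.1, applied to the points $\pm\xi_i$, therefore gives
$$\Pr\{|g(\xi_i)|\le C\delta E(\zeta)\text{ for all }i\}\le\ell^C\delta^{4k}\prod_ib(\xi_i)^{-2}.$$
Integrating over $\mathcal A$ and applying Markov's inequality, we find that our supposition has probability at most $\ell^C\delta^k$.

Finally, take a union bound over a $\delta^2$-net of centers, which has at most $Cn^dY^d\delta^{-4d}$ points. The total probability tends to zero. By (5), the lower bound $2\delta E$ at the net points gives $\delta E$ at all centers. ∎

### 3.3 From Phase to a Filter

We use the following case of Folland's spectral calculation [14]. Let $\mu$ be smooth near the unit sphere of $\mathbb C^2$. Let $\Pi\mu$ be its Szegő projection, the orthogonal projection onto boundary values of holomorphic functions in the ball. Then, in $L^2$ of the sphere,
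$$\|\mu-\Pi\mu\|\le\|(z_1\partial_{\bar z_2}-z_2\partial_{\bar z_1})\mu\|. \tag{6}$$
Indeed, this operator sends the spherical harmonics of bidegree $(p,q)$ to those of bidegree $(p+1,q-1)$ and multiplies squared norms by $q(p+1)$. The strategy below, correcting a smooth quotient by means of its $\bar\partial$-derivative, goes back to Hörmander [13].

**Lemma 3.3.** *Assume (5) and the conclusion of Lemma 3.2. For every pair $f=(f_1,f_2)$ of elements of $\mathcal P_n$, with $w=f_1g_2-f_2g_1$, there is $P\in\mathcal P_D$ such that*
$$\|f-Pg\|\le\delta^{-8}\big(\|w\|+n^{-2}\|f\|\big).$$

*Proof. Local division.* Fix a center $\zeta$ with good radii $\rho\le K+1$ and $\rho'\ge K+4$. Write nearby points as $\zeta+(z,z')$, with $z\in\mathbb C^2$ and $|z'|\le\delta^2$. There is no $z'$ when $d=2$. In this step and the next, $E$, $f^\#$ and $w^\#$ may be evaluated at any point within distance one of $\zeta$.

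Let $g^0(z)=g(\zeta+(z,0))$. Near $|z|=\rho'$, define
$$\mu=\frac{f_1\overline{g_1^0}+f_2\overline{g_2^0}}{V},\qquad V=g_1\overline{g_1^0}+g_2\overline{g_2^0}.$$
By (5), $|V|\ge|g^0|^2/2$. The function $\mu$ is holomorphic in $z'$, and direct calculation gives
$$f-\mu g=\frac wV\big(\overline{g^0_2},-\overline{g^0_1}\big),\qquad 
\partial_{\bar z_l}\mu=\frac{w}{V^2}\,\overline{g_2^0\,\partial_lg_1^0-g_1^0\,\partial_lg_2^0}.$$
On the sphere, these are bounded by $C\delta^{-1}Ew^\#$ and $C\ell\delta^{-3}w^\#$, respectively.

Let $\psi_\zeta$ be the holomorphic extension of the Szegő projection of $\mu(\cdot,z')$ on $|z|=\rho'$. It is jointly holomorphic in $(z,z')$. By (5) and (6), the holomorphic function $f-\psi_\zeta g$ has boundary $L^2$ norm at most $C\ell^2\delta^{-3}Ew^\#$. Hence
$$|f-\psi_\zeta g|\le\delta^{-4}Ew^\#\qquad\text{for }|z|\le\rho'-1. \tag{7}$$

*Gluing.* Suppose $|\zeta-\zeta'|\le\delta^2/2$. On the set $|z|=\rho$, $|z'|\le\delta^2/2$, both $\psi_\zeta$ and $\psi_{\zeta'}$ satisfy (7), and $|g|\ge\delta E/2$. The maximum principle in $z$ then gives, for $|z|\le\rho$,
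$$|\psi_\zeta-\psi_{\zeta'}|\le C\delta^{-5}w^\#,\qquad|\psi_\zeta|\le C\delta^{-5}(f^\#+w^\#).$$
On the tube $\|\operatorname{Im}\zeta\|_\infty\le Y$, choose a smooth partition of unity $(\chi_\nu)$ supported in balls of radius $\delta^2/4$ about points $\zeta_\nu$. Choose it with bounded overlap and $|\nabla\chi_\nu|\le C\delta^{-2}$. Put $\psi=\sum_\nu\chi_\nu\psi_{\zeta_\nu}$. Because $\sum_\nu\bar\partial\chi_\nu=0$, we have throughout the tube
$$|f-\psi g|\le\delta^{-4}Ew^\#,\quad|\bar\partial\psi|\le C\delta^{-7}w^\#,\quad|\psi|\le C\delta^{-5}(f^\#+w^\#). \tag{8}$$

*Truncation.* Fix a coordinate $l$. On the torus $\mathbb T+iye_l$, let $c_k(y)$ and $\beta_k(y)$ be the coefficients of $e^{-ik\cdot\operatorname{Re}\zeta/n}$ in $\psi$ and $\partial_{\bar\zeta_l}\psi$. Then $c_k'-(k_l/n)c_k=-2i\beta_k$, so
$$c_k(0)=e^{-k_lY/n}c_k(Y)+2i\int_0^Ye^{-k_ly/n}\beta_k(y)\,dy.$$
Use this formula for $k_l>D$, and the analogous formula with $-Y$ for $k_l<-D$. Let $P$ be the projection of $\psi|_{\mathbb T}$ onto $\mathcal P_D$. Parseval's identity, Minkowski's inequality, (3) and (8) yield
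$$\|\psi-P\|\le Ce^{-DY/n}\delta^{-5}(\|f\|+\|w\|)+CY\delta^{-7}\|w\|.$$
Since $DY/n\ge\ell^2/2$, the lemma follows from (5) and the first bound in (8). ∎

### 3.4 Filters and the Image Boundary

A filter other than a multiple of the identity pushes part of the image outside $\Lambda$. We next bound that part from below, for all filters at once.

**Lemma 3.4.** *With high probability, every complex filter $\mathbf h$ supported in $[-D,D]^d$ satisfies*
$$\sum_{j\notin\Lambda}|(\mathbf h*\mathbf x)_j|^2\ge c\,n^{d-1}\sum_k\|k\|_1|h_k|^2.$$

*Proof.* It suffices to bound the sum over $j_1>n$ from below by $cn^{d-1}\sum_{k_1>0}k_1|h_k|^2$, and then add the bounds for the $2d$ faces.

Choose $p\asymp n/D\asymp\ell^8$ disjoint intervals of $3D$ integers in $[-n,n]$, with middle thirds $I_1,\dots,I_p$. Put $s=D(2n-2D+1)^{d-2}$. Let $T_i$ be the matrix with entries $x_{j-k}/\sqrt{k_1s}$. Its columns are the $k\in[-D,D]^d$ with $k_1>0$. Its rows are the $j$ with $n<j_1\le n+D$, $j_2\in I_i$ and $|j_l|\le n-D$ for $l\ge3$. Column $k$ contains exactly $k_1s$ pixels, and different $T_i$ use disjoint pixels.

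By (1), $\mathbf x$ is the sum of a Gaussian vector $\mathbf x'$ and independent standard white noise. Given $\mathbf x'$, the matrices $Z_i=T_i^{\mathsf T}T_i$ are independent and $\mathbb E[Z_i\mid\mathbf x']\succeq I$.

Apart from their scaling, the columns with $2^a\le k_1<2^{a+1}$ form a submatrix of convolution with a piece of $\mathbf x$ having at most $C2^as$ pixels. By (4), the fourth moment of the norm of this block of $T_i$ is at most $C\ell^2$. There are $O(\ell)$ blocks, so $\mathbb E\|Z_i\|^2\le C\ell^4$.

For fixed symmetric matrices $A_i$ of order $q$ and independent signs $\varepsilon_i$, we have $\mathbb E\|\sum\varepsilon_iA_i\|\le(2\log(2q)\sum\|A_i\|^2)^{1/2}$ [15, Thm. 4.1.1]. Symmetrizing conditionally on $\mathbf x'$ therefore gives
$$\mathbb E\Big\|\frac1p\sum_i\big(Z_i-\mathbb E[Z_i\mid\mathbf x']\big)\Big\|\le C\sqrt{\ell^5/p}\to0.$$
Thus $\sum_iZ_i\succeq(p/2)I$ with high probability. Apply this to the vector $(\sqrt{k_1s}\,h_k)_k$ and use $ps\asymp n^{d-1}$. ∎

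### 3.5 Stability of the Phase Equations

Suppose $f$ is orthogonal to $g$ in $L^2(\mathbb T;\mathbb C^2)$. Take $P=\sum_kh_ke^{-ik\cdot\zeta/n}$ from Lemma 3.3. The polynomial $f_1$ has no coefficients outside $\Lambda$, so Lemma 3.4 gives
$$\frac1n\sum_k\|k\|_1|h_k|^2\le C\|f-Pg\|^2. \tag{9}$$
Hence $\|f\|\le\|f-h_0g\|\le C\ell\sqrt n\,\|f-Pg\|$. For $\epsilon<1/16$, this absorbs the term $n^{-2}\|f\|$ in Lemma 3.3, and we obtain
$$\|f-Pg\|\le2\delta^{-8}\|w\|,\qquad\|f\|\le\sqrt n\,\delta^{-9}\|w\|. \tag{10}$$

For an image $\mathbf u\perp\mathbf x$, let $U=\tilde u$ and $f=(U(\zeta),U(-\zeta))$. Then $f\perp g$. On $\mathbb T$ we have $w=2iW$, where $W=\operatorname{Im}(U\overline X)\in\mathcal P_{2n}$. Since $L\ge4n+1$, Parseval's identity on the frequency grid gives
$$\|W\|\le\ell N^{-1/2}\|\mathbf{Hu}\|_2. \tag{11}$$

The two components of $f-Pg$ compare $\mathbf u$ with $\mathbf x$ filtered by $\mathbf h$ and by the reflection of $\mathbf h$. By convexity, we may replace $\mathbf h$ by the real part of its even part. Adding a multiple of $\mathbf x$ to $\mathbf u$ changes only $h_0$. After renaming $\epsilon$, (9)–(11) prove the following.

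**Theorem 3.5.** *Let $d\ge2$, $L\ge4n+1$ and $\epsilon>0$, and let $\mathbf x$ satisfy (1). With high probability, for every image $\mathbf u$ there is a real even filter $\mathbf h$, supported in $\|k\|_\infty\le n/\log^8n$, such that*
$$\|\mathbf u-\mathbf h*\mathbf x\|_2^2+n^{d-1}\sum_k\|k\|_1h_k^2\le n^\epsilon\|\mathbf{Hu}\|_2^2.$$

Conversely, $\|\mathbf{Hu}\|_2\le\|\mathbf u-\mathbf h*\mathbf x\|_2$ for every such filter, because its transform is real. The second bound in (10), again with $\epsilon$ renamed, gives for all images
$$\operatorname{dist}(\mathbf u,\mathbb R\mathbf x)\le n^{1/2+\epsilon}\sqrt N\,\|W\|. \tag{12}$$

To see that the exponent is sharp, split the sequence $x_{j-e_1}+x_{j+e_1}$ as $\mathbf v+\mathbf e$, with $\mathbf v$ supported in $\Lambda$ and $\mathbf e$ on the faces $j_1=\pm(n+1)$. Then
$$\tilde v+\tilde e=2\cos(\zeta_1/n)X,\qquad\text{so}\qquad\|\mathbf{Hv}\|_2\le\|\mathbf e\|_2. \tag{13}$$
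The Gram matrix of $(\mathbf x,\mathbf v)/\sqrt N$ has entries of variance $O(1/N)$, and its mean lies between $I$ and $CI$. This, Chebyshev's inequality and the same argument for $\|\mathbf e\|_2^2$ give, with high probability,
$$\operatorname{dist}(\mathbf v,\mathbb R\mathbf x)\ge c\sqrt N,\quad\|\mathbf x\|_2+\|\mathbf v\|_2\le C\sqrt N,\quad\|\mathbf e\|_2\le C\sqrt{N/n}. \tag{14}$$

Now let $\mathbf H'$ be (2) with $\operatorname{Re}$ in place of $\operatorname{Im}$. It is the Jacobian at $\mathbf x$ of the normalized Fourier magnitudes. The pair $f=(U(\zeta),-U(-\zeta))$ is orthogonal to $g$ for every $\mathbf u$ and has $w=2\operatorname{Re}(U\overline X)$ on $\mathbb T$, so (10) applies. The sequence $x_{j-e_1}-x_{j+e_1}$ supplies a near-null vector as in (13) and (14). We have proved:

**Theorem 3.6.** *Under the assumptions of Theorem 3.5, with high probability both*
$$\min_{0\ne\mathbf u\perp\mathbf x}\frac{\|\mathbf{Hu}\|_2}{\|\mathbf u\|_2}\qquad\text{and}\qquad\min_{\mathbf u\ne0}\frac{\|\mathbf H'\mathbf u\|_2}{\|\mathbf u\|_2}$$
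*lie between $n^{-1/2-\epsilon}$ and $Cn^{-1/2}$.*

For example, alternating projection between the support constraint and the linear phase constraints is the iteration $\mathbf u\mapsto(I-\mathbf H^{\mathsf T}\mathbf H)\mathbf u$. From the worst starting point it needs $n^{1+o(1)}$ steps to halve the error.

## 4. QUANTIZED FOURIER PHASE

Let $Q$ be the uniform $B$-bit quantizer of the circle, $B\ge1$. Given known offsets $\vartheta_m$, the code of an image is
$$q_m(\mathbf u)=Q(\angle\hat u(\omega_m)+\vartheta_m).$$
Zero offsets give the quantizer of [1]. Independent uniform offsets reproduce the random phase reference that a complex Gaussian row has automatically. We study the radius of the quantization cell,
$$r(\mathbf x)=\sup\{d_\angle(\mathbf x,\mathbf u):\mathbf u\ne0,\ \mathbf q(\mathbf u)=\mathbf q(\mathbf x)\}.$$
Write $\zeta_m=n\omega_m$. The code confines each $U(\zeta_m)$ to a closed sector of angle $2\pi2^{-B}$. These constraints define a convex cone $\mathcal C$ containing the cell.

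### 4.1 An Upper Bound on the Cell

Almost surely $-\mathbf x\notin\mathcal C$. By convexity, a bound below one on the sine of the angle to $\mathbf x$, valid throughout $\mathcal C$, therefore forces that angle to be acute. It suffices to bound the sine.

Every $\mathbf u\in\mathcal C$ satisfies $\|\mathbf{Hu}\|_2\le2\pi2^{-B}\|\mathbf u\|_2$. For any offsets, Theorem 3.6 then gives
$$r(\mathbf x)\le Cn^{1/2+\epsilon}2^{-B}. \tag{15}$$

Now let the offsets be independent and uniform, and suppose $M/N\ge n^\epsilon$. Put $\tau=n^\epsilon N/(M2^B)$. Partition $\mathbb T$ into cubes of side $s\asymp n^{-\epsilon/(2d)}$. Each contains at least $cn^{-\epsilon/2}M/N$ grid points.

Given $\mathbf x$, each phase is within $\tau$ of the upper edge of its sector with probability $\tau2^B/(2\pi)$, independently. A given cube has no such point with probability at most $\exp(-cn^{\epsilon/2})$. The same holds for the lower edge. With high probability, every cube therefore contains points of both kinds.

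For $\mathbf u\in\mathcal C$, we have $W\le\tau\ell|U|$ at a point of the first kind and $W\ge-\tau\ell|U|$ at a point of the second kind. Cauchy's estimate bounds the variation of $W$ over a cube, so on $\mathbb T$
$$|W|\le\tau\ell\,U^\#+Cs\,W^\#.$$
Since $s\to0$, (3) gives $\|W\|\le C\tau\ell\|U\|$. By (12),
$$r(\mathbf x)\le C\ell\,n^{1/2+2\epsilon}\frac N{M2^B}. \tag{16}$$
When $M/N<n^\epsilon$, this bound already follows from (15).

### 4.2 A Distant Image with the Same Code

Let the offsets be fixed, or independent of $\mathbf x$. Assume $M2^B\le n^A$ for a constant $A$, and set
$$t=\min\Big\{\frac14,\ n^{1/2-\epsilon}\frac N{M2^B}\Big\},\qquad\gamma=t\,n^{-1/2+\epsilon/4}.$$
By (13), the image $\mathbf x+t\mathbf v$ can have a different code from $\mathbf x$ only because of the small term $t\tilde e$. We cancel this term at the measurements close to a quantization boundary.

*These measurements are sparse.* For $\zeta_m\notin\mathcal F$, let $s_m$ be the distance from $X(\zeta_m)$ to the boundary of its sector. Call $\zeta_m$ *tight* if $s_m\le\gamma$. The points of the disc of radius $\ell$ that lie within $s\le1$ of a sector boundary have area at most $C\ell2^Bs$.

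Apply Lemma 3.1 with $k=1$, noting that $\zeta_m$ and $-\zeta_m$ are at least $1/L$ apart. A union bound shows that, with high probability, all $s_m\ge n^{-2A-1}$. Also, with high probability, $|X|\ge1/n$ on $\mathcal F$.

Fix an integer $k>4d/\epsilon$, and let $G=n^{\epsilon/(4d)}$ and $\eta=n^{-\epsilon/(8k)}$. Consider $k$-tuples of tight points lying in a common ball of radius $G$, for which the $2k$ points $\pm\xi_i$ are $\eta$-separated. By Lemma 3.1, their expected number on the event (5) is at most
$$Cn^d\Big(\frac{CG^dM}{N}\Big)^k\ell^C(2^B\gamma)^k\eta^{-2k^2}\le\ell^Cn^{d-k\epsilon/4}\to0.$$
We may thus assume that there are none.

Choose a maximal set $\Xi_0$ of tight points such that the points $\pm\xi$, $\xi\in\Xi_0$, are $\eta$-separated. Let $\Xi=\Xi_0\cup(-\Xi_0)\cup\mathcal F$. By maximality, every tight point and its negative lie within $\eta$ of $\Xi$. Every ball of radius $G$ contains at most $2k$ points of $\Xi$.

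*Cancellation.* Choose constant integers $p,b$ such that $\eta^p\le n^{-2A-2}$ and $G^{-b}\le n^{-3A-2}$. Let $J=\lfloor n/(2kpb)\rfloor$. For $\sigma\in\{\pm1\}^d$, define
$$\varphi_\sigma(\zeta)=\prod_{l=1}^d\Big(\frac1J\sum_{j=1}^Je^{i\sigma_lj\zeta_l/n}\Big)^b.$$
On $\mathbb T$ we have $|\varphi_\sigma|\le1$, $|1-\varphi_\sigma(\zeta)|\le C|\zeta|$, and $|\varphi_\sigma(\zeta)|\le CG^{-b}$ for $|\zeta|\ge G$.

Expand $\prod_{\xi\in\Xi}(1-\varphi_\sigma(\zeta-\xi))^p$ in monomials of the translates of $\varphi_\sigma$. Let $\chi_\sigma$ be the sum of the terms of degree at most $2kp$. At a given $\zeta$, every term involving only points $\xi$ within distance $G$ is retained. The absolute values of all other terms add up to at most $2^{2kp}(\exp(Cp|\Xi|G^{-b})-1)$. Consequently
$$\chi_\sigma(\zeta)=\prod_{\xi\in\Xi,\ |\xi-\zeta|\le G}(1-\varphi_\sigma(\zeta-\xi))^p+O(n^{-2A-2}).$$
Thus $|\chi_\sigma|\le C$ on $\mathbb T$, and $|\chi_\sigma|\le Cn^{-2A-2}$ within distance $\eta$ of $\Xi$.

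Split $\mathbf e=\sum_\sigma\mathbf e_\sigma$ by orthants, so that $0\le\sigma_lj_l\le n+1$ for all $l$ on the support of $\mathbf e_\sigma$. By (4), all $\|\tilde e_\sigma\|_\infty\le\ell/\sqrt n$ with high probability. Each nonconstant monomial of $\chi_\sigma$ decreases every $\sigma_lj_l$ by at least one and at most $n$, so it moves the support of $\mathbf e_\sigma$ into $\Lambda$. Therefore
$$\sum_\sigma\chi_\sigma\tilde e_\sigma=\tilde e-\tilde a$$
for a complex sequence $\mathbf a$ supported in $\Lambda$. Since $\mathbf e$ is real and $\Xi=-\Xi$, we may replace $\mathbf a$ by its real part. The function $F=\tilde e-\tilde a$ then satisfies
$$\|F\|_\infty\le C\ell/\sqrt n,\qquad|F|\le n^{-2A-2}\ \text{ at tight points and on }\mathcal F. \tag{17}$$

*The image.* Let $\mathbf u=\mathbf x+t(\mathbf v+\mathbf a)$. By (13),
$$U=(1+2t\cos(\zeta_1/n))X-tF.$$
At $\zeta_m\notin\mathcal F$, the first term lies in the correct sector, at distance at least $s_m/2$ from its boundary. By (17), $t|F(\zeta_m)|<s_m/2$, whether or not $\zeta_m$ is tight. On $\mathcal F$, both $U$ and $X$ are real and have the same sign. Hence $\mathbf q(\mathbf u)=\mathbf q(\mathbf x)$.

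Finally, (14) and (17) give $\|\mathbf a\|_2\le C\ell\sqrt{N/n}$, and so $d_\angle(\mathbf x,\mathbf u)\ge ct$.

### 4.3 The Trade-off

Combining this construction with (15) and (16), and renaming $\epsilon$, gives our main result.

**Theorem 4.1.** *Fix $d\ge2$, $C_0$, $A$ and $\epsilon>0$. Let $\mathbf x$ satisfy (1). Let $L\ge4n+1$, $M=L^d$ and $B\ge1$, with $M2^B\le n^A$. Each of the following holds with high probability.*

*(a) For any offsets independent of $\mathbf x$, including zero offsets,*
$$c\min\Big\{1,\ n^{1/2-\epsilon}\frac N{M2^B}\Big\}\le r(\mathbf x)\le n^{1/2+\epsilon}\,2^{-B}.$$

*(b) For independent uniform offsets, in addition,*
$$r(\mathbf x)\le n^{1/2+\epsilon}\frac N{M2^B}.$$

The upper bounds hold on all of $\mathcal C$, so a linear program attains them. It suffices to find $\mathbf u\in\mathcal C$ whose coefficients $\hat u(\omega_m)$ have components along the sector bisectors summing to one.

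## 5. DISCUSSION

With random offsets, accuracy depends on $M$ and $B$ only through $M2^B$, up to factors $n^{o(1)}$. One more bit is worth a doubling of the measurements, so a fixed budget of $MB$ bits is best spent on fine quantization of a nearly minimal grid. At $M=O(N)$, with or without offsets, the cell has constant angular radius when $B\le(\frac12-\epsilon)\log_2n$ and vanishing radius when $B\ge(\frac12+\epsilon)\log_2n$. With one bit and random offsets, the corresponding threshold is $M=Nn^{1/2+o(1)}$.

Compared with Gaussian measurements, Fourier phase loses a factor $n^{1/2+o(1)}$. Theorem 3.5 explains why. A zero-phase filter is detected only through the boundary of the image, which holds a fraction of order $1/n$ of the pixels in every dimension.

The results have several limits. The radius $r(\mathbf x)$ describes the worst consistent image, and a decoder that exploits the Gaussian prior may do better on average. The proofs use $d\ge2$ in Lemmas 3.2–3.4, and we make no claim for one-dimensional signals or for covariances of unbounded condition number. It remains open whether the factors $n^\epsilon$ can be replaced by logarithms, and whether Theorem 4.1(b) holds without offsets.
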